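\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\sPoA}{\mathrm{sPoA}}
\newcommand{\opt}{T_{\mathrm{opt}}}
\newcommand{\eq}{T_{\mathrm{EQ}}}
\newcommand{\htau}{\hat\tau}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\renewcommand{\paragraph}[1]{\vspace{0.5em}\noindent\textbf{#1}\;}
\newenvironment{proofof}[1]{\par\medskip\noindent\emph{Proof of #1.}\ }{\qed\par\medskip}

\begin{document}
\title{Storage, Detours and the Price of Anarchy for Flows Over Time with Spillback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Storage, Detours and the Price of Anarchy}
\institute{}
\maketitle

\begin{abstract}
In flows over time with spillback, a queue that outgrows its road blocks the junction behind it, and the \emph{price of anarchy} (PoA) is unbounded. We bound it in terms of the network data, for arbitrary graphs with one source, one sink and constant inflow. The key parameter $\rho$ is the largest detour of a route divided by the waiting time that every road can store.

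First, we determine what a Stackelberg authority can achieve by closing, narrowing and slowing down roads. In the worst case, the best regulation leaves a factor of $(1+o(1))\,\rho/\ln\rho$ between the equilibrium and the original optimum, as $\rho\to\infty$. A regulation with this guarantee can be computed in polynomial time. In particular, the constant guarantee known for point queues cannot be recovered.

Second, we consider unregulated networks whose inflow capacities never bind, and find a threshold at $\rho=1$. Let $U$ be the ratio of the total capacity to the smallest one, counting the inflow rate as a capacity. The PoA can be linear in $U$ at $\rho=1$, but it is $O(\log U/(1-\rho))$ for $\rho<1$. In the latter case its limit superior for large flow amounts is at most $(1+\sqrt{\rho\ln(1+U)})^2/(1-\rho)$. The bounds hold for all equilibria, including those that never become stationary.
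\end{abstract}

\section{Introduction}

A traffic jam takes up space. Once it is as long as its road it blocks the junction upstream, and it then delays drivers who never meant to use that road. A road administration would like to know how much this costs when drivers choose their own routes. It would also like to know how much of the loss it can recover by simple means such as closures, narrower lanes and speed limits.

We study both questions for \emph{flows over time with spillback}~\cite{sering19}. Traffic is a fluid that moves through a directed graph from a source to a sink. Each edge has a transit time, limits on the rates at which flow may enter and leave, and a limit on the volume it can hold. Flow that cannot leave an edge waits in a queue, and a full edge holds back the edges that lead to it. In a dynamic equilibrium every particle takes a fastest route. The \emph{price of anarchy} (PoA) compares the time that the worst equilibrium needs to deliver a given volume with the optimal time.

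If queues take no space, an authority can always bring this ratio down to $\frac{e}{e-1}$ by reducing capacities~\cite{bhaskar15}. Israel and Sering~\cite{israel20} began the systematic study of the PoA with spillback. They measure the effect by the spillback factors of the equilibria, and they ask whether a Stackelberg strategy can keep these factors large enough to obtain a good bound. Spillback factors, however, are known only once the equilibria have been computed. We use a quantity that can be read from the network. A driver accepts a detour only if the queues on the shorter route cost at least as much time. If these queues do not fit on their roads, the detour stays empty. This suggests comparing the largest detour $L$ with the waiting time $H$ that every road can store. The \emph{storage ratio} $\rho=L/H$ turns out to govern both questions.

\paragraph{Related work.}
Optimal flows over time go back to Ford and Fulkerson~\cite{ford58}, and Koch and Skutella~\cite{koch11} described the structure of dynamic equilibria with point queues. For this model Bhaskar et al.~\cite{bhaskar15} gave the Stackelberg strategy mentioned above, and Correa et al.~\cite{correa19} showed that it suffices to reduce the network inflow rate. Cominetti et al.~\cite{cominetti17} used a potential function to prove that equilibria reach a steady state if the inflow does not exceed the minimum cut. Olver et al.~\cite{olver21} removed this restriction. Recent work on network design with point queues treats capacity increases~\cite{dahlmeier26} and the topologies that are immune to Braess's paradox~\cite{chen26}.

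Daganzo~\cite{daganzo98} observed that a short bottleneck can keep drivers from ever using a bypass. Sering and Vargas Koch~\cite{sering19} introduced the model that we use and proved that equilibria exist. Ziemke et al.~\cite{ziemke23} showed that these equilibria may oscillate forever, so a steady-state analysis does not suffice. Krichene et al.~\cite{krichene14} study Stackelberg routing with physical queues in a static model of parallel links. Closest to our work is that of Israel and Sering~\cite{israel20}. They show that the PoA is unbounded even for unit capacities. They also show that it is bounded on each fixed network, by a constant that is exponential in the number of edges. Finally, they state a bound for saturated networks whose spillback factors exceed $1/e$, which we do not use.

\paragraph{Contribution and outline.}
Our main result is the asymptotically exact worst case of the Stackelberg problem with spillback. An authority that may close, narrow and slow down edges can guarantee a factor of
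\[
(1+o(1))\,\frac{\rho}{\ln\rho}\qquad(\rho\to\infty)
\]
in polynomial time, whatever the topology and the capacities (Theorem~\ref{thm:regulation}). On a highway with equally spaced exits no such regulation does better, even for its best equilibrium (Theorem~\ref{thm:ladder}). Hence no regulation of this kind gives a constant guarantee, whichever spillback factors it enforces.

Our second result concerns unregulated networks whose inflow capacities never bind, which we call \emph{wide}. Here spillback acts at worst like a time horizon. Up to a logarithmic factor, every equilibrium has at least the long-run throughput that an optimal flow attains on average during the first $H$ time units in which flow can arrive (Theorem~\ref{thm:horizon}). This yields a threshold: the dependence of the PoA on the spread of the capacities drops from linear at $\rho=1$ to at most logarithmic for $\rho<1$ (Proposition~\ref{prop:braess} and Corollary~\ref{cor:threshold}). It also shows that in wide networks a factor of $O(1+\rho)$ can be guaranteed without speed limits (Corollary~\ref{cor:narrowing}). We do not know whether the logarithm in Theorem~\ref{thm:horizon} is necessary.

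Section~\ref{sec:model} sets up the model, Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds, and Section~\ref{sec:conclusion} lists open questions. Proofs that are omitted from the main text are given in full in the appendix.

\section{The Model}\label{sec:model}

We work in the model of~\cite{sering19} and largely follow the notation of~\cite{israel20}.

\paragraph{Flow dynamics.}
A \emph{network} $\Gamma$ consists of a directed graph $G=(V,E)$ with a source $s$, a sink $t$ and an inflow rate $r_0>0$. Every vertex is reachable from $s$, no edge enters $s$, and no edge leaves $t$. An edge $e$ has a transit time $\tau_e\ge0$, inflow and outflow capacities $\nu_e^+,\nu_e^->0$, and a storage capacity $\sigma_e\in(\nu_e^+\tau_e,\infty]$. Cycles have positive transit time. Edges leaving $s$ have $\sigma_e=\infty$ and $\nu_e^+>r_0$. All finite data are rational. We write $\nu_e:=\min\{\nu_e^+,\nu_e^-\}$ and $\nu(E):=\sum_e\nu_e$.

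A \emph{flow over time} $f$ assigns bounded inflow and outflow rates $f_e^+,f_e^-\ge0$ to the edges. It conserves flow at all vertices other than $t$, with supply $r_0$ at $s$. Let $F_e^\pm(\theta):=\int_0^\theta f_e^\pm$. The queue of $e$ is $z_e(\theta):=F_e^+(\theta-\tau_e)-F_e^-(\theta)$, and $e$ is \emph{full} if its load $F_e^+(\theta)-F_e^-(\theta)$ reaches $\sigma_e$. The \emph{inflow bound} $b_e^+(\theta)$ is $\min\{f_e^-(\theta),\nu_e^+\}$ if $e$ is full and $\nu_e^+$ otherwise. The \emph{push rate} $b_e^-(\theta)$ is $\nu_e^-$ if $z_e(\theta)>0$ and $\min\{f_e^+(\theta-\tau_e),\nu_e^-\}$ otherwise. The flow is \emph{feasible} if the following hold at all times.
\begin{itemize}
\item Every edge satisfies $f_e^+\le b_e^+$.
\item Every vertex $v$ has a $c_v\in(0,1]$ with $f_e^-=\min\{b_e^-,c_v\nu_e^-\}$ for all $e\in\delta^-(v)$. The largest such number is the \emph{spillback factor} of $v$.
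\item If $f_e^-<b_e^-$ for an edge entering $v$, then $f_{e'}^+=b_{e'}^+$ for an edge leaving $v$.
\item The full edges contain no cycle.
\end{itemize}

\paragraph{Nash flows over time.}
The waiting time of flow that enters $e$ at time $\theta$ is $q_e(\theta):=\min\{q\ge0:F_e^-(\theta+\tau_e+q)=F_e^+(\theta)\}$. We name each particle by the time $\theta$ at which it starts. Its earliest arrival times are given by $\ell_s(\theta)=\theta$ and
\[
\ell_v(\theta)=\min_{e=uv}\ \ell_u(\theta)+\tau_e+q_e(\ell_u(\theta)).
\]
Edges attaining the minimum are \emph{active} for $\theta$. A feasible flow is a \emph{Nash flow over time} if almost all flow enters only active edges. We use the following results of~\cite{sering19}.

\begin{itemize}
\item[(F1)] Nash flows over time exist. In each of them the labels $\ell_v$ are non-decreasing and Lipschitz continuous, $f_e^-\le\nu_e^-$, no load exceeds $\sigma_e$, and for every edge $e=uv$ and all $\theta$,
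\[
x_e(\theta):=F_e^+(\ell_u(\theta))=F_e^-(\ell_v(\theta)).
\]
\item[(F2)] For almost all $\theta$ the derivatives form a \emph{spillback thin flow}. That is, $x'$ is a static $s$-$t$ flow of value $r_0$ on the acyclic graph of active edges, and $x'_e=f_e^+(\ell_u)\ell'_u=f_e^-(\ell_v)\ell'_v$. Moreover, write $c_v=c_v(\ell_v(\theta))$ and $b_e^+=b_e^+(\ell_u(\theta))>0$. Then every active edge $e=uv$ satisfies
\begin{equation}\label{eq:thin}
\ell'_u\ge\frac{x'_e}{b_e^+}
\quad\text{and}\quad
\ell'_v\le
\begin{cases}
x'_e/(c_v\nu_e^-)&\text{if }q_e(\ell_u)>0,\\
\max\{\ell'_u,\,x'_e/(c_v\nu_e^-)\}&\text{otherwise.}
\end{cases}
\end{equation}
If $c_u<1$, the first inequality is tight for some edge leaving $u$. The second is tight for some edge entering $v$, and whenever $x'_e>0$.
\item[(F3)] Conversely, extending the empty flow linearly along spillback thin flows, phase by phase, gives a Nash flow over time. This requires that within a phase no queue runs empty, no further edge becomes active or full, and the inflow bounds of full edges stay constant.
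\end{itemize}

\paragraph{Detours and storage.}
Let $\pi_v=\ell_v(0)$ be the distance from $s$ to $v$ with respect to $\tau$. The \emph{detour} of $e=uv$ is $\htau_e:=\tau_e+\pi_u-\pi_v\ge0$. The detours along an $s$-$t$ path $p$ add up to $\tau_p-\pi_t$. Let $L$ be the largest detour of a simple $s$-$t$ path, and put
\[
H:=\min_{e\in E}\Big(\frac{\sigma_e}{\nu_e}-\tau_e\Big)\in(0,\infty],\qquad
\rho:=\frac LH,\qquad
U:=\frac{r_0+\nu(E)}{\min\{r_0,\min_e\nu_e\}}.
\]
Thus every edge can carry flow at rate $\nu_e$ with a waiting time of up to $H$. A network is \emph{wide} if every edge $e=uv$ has $\nu_e^+>\nu_e^-$ and $\nu_e^+>\sum_{e'\in\delta^-(u)}\nu_{e'}^-$. In a wide network all spillback is caused by full edges.

\paragraph{Games, optimal flows and the price of anarchy.}
A \emph{temporal routing game} is a network together with a volume $M>0$. A Nash flow $f$ completes it at time $T_f:=\ell_t(M/r_0)$, and $\eq$ is the supremum of $T_f$ over all Nash flows.

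Call a static $s$-$t$ flow $y$ \emph{feasible} if $y\le\nu$ and $|y|\le r_0$. Let $\kappa$ be the largest value of a feasible flow, and let $\kappa_0$ be the largest value of one that uses only edges with $\htau_e=0$. For $D>0$ put
\[
\kappa(D):=\max\Big\{|y|-\frac1D\sum_{e}\htau_ey_e\ :\ y\text{ feasible}\Big\}.
\]
The largest volume that can reach $t$ by time $\pi_t+D$ is $D\kappa(D)$~\cite{ford58}. A path decomposition of a maximum flow gives the last inequality in
\begin{equation}\label{eq:kappa}
\frac{r_0+\nu(E)}U\le\kappa_0\le\kappa(D)\le\kappa\le r_0,\qquad \kappa(D)\ge\Big(1-\frac LD\Big)\kappa .
\end{equation}
The optimal completion time is $\opt=\pi_t+T^*$, where $T^*\kappa(T^*)=M$. A maximizer $y^*$ for $D=T^*$ can be computed in polynomial time~\cite{burkard93}. It is acyclic, and the largest detour $L^*$ of an $s$-$t$ path in its support is at most $T^*$. Otherwise we could improve $y^*$ by removing flow. Hence
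\begin{equation}\label{eq:quickest}
L^*\le\min\{L,T^*\}\qquad\text{and}\qquad M\le|y^*|\,T^*\le\kappa T^*.
\end{equation}
We define $\PoA:=\eq/\opt$ and, for a fixed network, $\PoA_\infty:=\limsup_{M\to\infty}\PoA$.

A \emph{regulation} of $\Gamma$ is a network $\tilde\Gamma$ that arises by deleting edges and vertices, lowering capacities of any kind or the rate $r_0$, and increasing transit times. The volume $M$ stays the same. As in~\cite{bhaskar15}, the regulated equilibrium is compared with the original optimum, so the \emph{Stackelberg price of anarchy} is
\[
\sPoA(\Gamma):=\inf_{\tilde\Gamma}\frac{\eq(\tilde\Gamma)}{\opt(\Gamma)}.
\]

\paragraph{Further notation.}
The \emph{lag} of a vertex $v$ for particle $\theta$ is
\[
a_v(\theta):=(\ell_t(\theta)-\pi_t)-(\ell_v(\theta)-\pi_v).
\]
For $e=uv$ we have $a_u-a_v-\htau_e=\ell_v-\ell_u-\tau_e$. We call $e$ \emph{queued} if this number is positive. We omit the argument $\theta$ where possible and write $h_n:=\sum_{j=1}^n1/j$.

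\section{Lower Bounds on the Price of Anarchy}\label{sec:lower}

We begin with the loss in unregulated networks, and then turn to the part of the loss that no regulation can remove.

\paragraph{PoA depending on the storage ratio.}
For an integer $k\ge1$ and a rational $\eps\in(0,1]$, let $B_{k,\eps}$ be the following network with $r_0=k+\eps$. An edge $so$ has outflow capacity $r_0$. For $i=1,\dots,k$ there is a path $o,u_i,v_i,t$, and for $i<k$ there is an edge $u_{i+1}v_i$. These edges have outflow capacity~$1$. A bypass $ot$ has outflow capacity $\eps$ and storage capacity $\eps k$. The edges $u_iv_i$ have transit time $1$. All other transit times are $0$, all other storage capacities are infinite, and all inflow capacities are $3r_0$. This is a Braess graph in the sense of~\cite{roughgarden06} with one additional edge. It is wide, with $L=1$ and $H=k$.

\begin{proposition}\label{prop:braess}
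The network $B_{k,\eps}$ has $\rho=1/k$ and $\PoA_\infty\ge\frac{k+\eps}{k-1+\eps}$. For $k=1$ this is at least $U/8$, and for $k\ge2$ it tends to $1/(1-\rho)$ as $\eps\to0$.
\end{proposition}

The case $k=1$ is essentially the example of~\cite{daganzo98,sering19,israel20}. For larger $k$, the path through $u_k$ and $v_k$ becomes attractive only when the travel time reaches~$k$. At that moment the bypass is full and blocks $o$.

\paragraph{Limits of regulation.}
In $B_{k,\eps}$ the authority can simply close the bypass. The next network offers no such remedy. The \emph{ladder} $\Gamma_k$, $k\ge2$, has $r_0=k$ and a highway $s,v_0,\dots,v_{k-1}$ whose edges have outflow capacity $k$ and infinite storage. The edge $sv_0$ has transit time $0$ and the other highway edges have transit time~$1$. For every $i$ there is an \emph{exit} $e_i=v_it$ with transit time $0$ and $\nu_{e_i}^-=\sigma_{e_i}=1$. All inflow capacities are $2k$. The ladder is wide, with $H=1$ and $\rho=L=k-1$.

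\begin{theorem}\label{thm:ladder}
Let $C_k:=2+(\sqrt2+\sqrt{h_k+8})^2=\ln k+O(\sqrt{\ln k})$. Every Nash flow over time $f$ in every regulation of $\Gamma_k$ satisfies $T_f\ge(M-k)/C_k$. For $M=k^3$ we therefore have
\[
\sPoA(\Gamma_k)\ge\frac{\rho}{C_k}=(1-o(1))\frac{\rho}{\ln\rho}.
\]
\end{theorem}

For a stationary flow the reason is simple. If exit $j$ is in use, then flow on an exit $i<j$ must stay there for at least $j-i$ time units. The exit holds only one unit of flow, so its rate is at most $1/(j-i)$. These rates add up to about $\ln k$.

An oscillating equilibrium might try to use each exit just when its waiting time is short. The proof shows that this gains only a lower-order term. The gain is controlled by how far the labels deviate from linear functions, and a Lipschitz function is nearly linear at most places and scales. The estimate that we prove for this is of the type introduced by Jones~\cite{jones90}.

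\section{Upper Bounds on the Price of Anarchy}\label{sec:upper}

Both upper bounds rest on the observation that a vertex with small lag is not affected by full edges. The first lemma makes this precise.

\begin{lemma}\label{lem:basic}
In a Nash flow over time the following hold for almost all $\theta$.
\begin{itemize}
\item[(a)] Every edge $e=uv$ has $x'_e\le\nu_e^-\ell'_v$. If $x'_e>0$, then $\ell'_u,\ell'_v>0$ and $a_u\ge a_v+\htau_e$.
\item[(b)] Every queued edge $e=uv$ has $x'_e=c_v\nu_e^-\ell'_v$.
\item[(c)] If $c_v<1$ and $\ell'_v>0$, then some edge $e=vw$ with $x'_e>0$ satisfies $x'_e=\nu_e^+\ell'_v$ or $\ell_w-\ell_v\ge\sigma_e/\nu_e^-$.
\item[(d)] All lags are non-negative.
\item[(e)] In a wide network, every queued edge $e=uv$ with $a_v<H$ has $x'_e=\nu_e\ell'_v$.
\end{itemize}
\end{lemma}

Looking only at the vertices of lag zero already shows that equilibria make full use of the shortest paths.

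\begin{lemma}\label{lem:zero}
If $\nu_e^-<\nu_e^+$ for all edges, then $\eq\le\pi_t+M/\kappa_0$.
\end{lemma}

\subsection{Price of Anarchy without Regulation}\label{subsec:unregulated}

To make use of longer paths we consider all lags below some $D\le H$. Let
\begin{gather*}
N(D):=r_0+\sum_e\nu_e\min\{1,\htau_e/D\},\qquad K_1:=\ln\Big(1+\frac{N(D)}{\kappa(D)}\Big),\\
K_2:=\min\Big\{1,\frac LD\Big\}\ln\Big(1+\frac{\nu(E)}{\kappa(D)}\Big).
\end{gather*}

\paragraph{A potential near the sink.}
The potential of Cominetti et al.~\cite{cominetti17} adds up the waiting times of all edges, weighted by their capacities. Its analysis needs queues that drain at full capacity, which fails under spillback. We regard the queue of $e=uv$ as the interval $[a_v+\htau_e,a_u]$ of lags and give the lag $a$ the weight $\max\{0,1-a/D\}$. By Lemma~\ref{lem:basic}(e), every queue with positive weight does drain at full capacity.

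\begin{lemma}\label{lem:potential}
Consider a Nash flow over time in a wide network, and let $D\in(0,H]$ be finite. There is a Lipschitz function $\Psi$ with $0\le\Psi\le D(r_0+\nu(E))$ and $\Psi(0)\le D\kappa(D)$ such that for all $\eps>0$ and almost all $\theta$,
\[
\frac{\eps}{1+\eps}\,\kappa(D)\,\ell'_t(\theta)+\Psi'(\theta)\le r_0\big(\ln(1+\eps)+K_1\big).
\]
For almost all $\theta$ with $a_s(\theta)\ge D$ the same holds with $K_2$ in place of $K_1$.
\end{lemma}

As in~\cite{bhaskar15,correa19}, the proof bounds the growth of a queue by a logarithm of label derivatives. Because of the weights, these logarithms no longer cancel along paths. What remains is an average over the edges with respect to a probability distribution, which we bound by concavity.

\paragraph{Spillback as a time horizon.}
Integrating the inequality gives the general bound.

\begin{theorem}\label{thm:horizon}
In a wide network, every finite $D\in(0,H]$ satisfies
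\[
\eq\le\pi_t+2D+\frac{2M}{\kappa(D)}\ln\Big(2+\frac{2N(D)}{\kappa(D)}\Big)
\quad\text{and}\quad
\limsup_{M\to\infty}\frac{\eq}M\le\frac{(1+\sqrt{K_2})^2}{\kappa(D)}.
\]
\end{theorem}

\begin{proof}
Fix a Nash flow $f$ and let $\theta_1:=M/r_0$. Integrating Lemma~\ref{lem:potential} with $\eps=1$ over $[0,\theta_1]$ gives
\[
\tfrac12\kappa(D)(T_f-\pi_t)\le D\kappa(D)+M(\ln2+K_1).
\]
This is the first claim.

For the second claim, let $\theta_0$ be the last $\theta\le\theta_1$ with $a_s(\theta)\le D$. It exists because $a_s(0)=0$. Then $\ell_t(\theta_0)\le\pi_t+D+\theta_0$, and $\theta_0\le r_0\theta_0/\kappa(D)$. On $[\theta_0,\theta_1]$ we may use $K_2$. With $\ln(1+\eps)\le\eps$ we obtain
\[
T_f-\ell_t(\theta_0)\le\Big(1+\frac1\eps\Big)\frac{(\eps+K_2)\,r_0(\theta_1-\theta_0)+\Psi(\theta_0)}{\kappa(D)}.
\]
Since $(1+1/\eps)(\eps+K_2)\ge1$, it follows that $T_f\le(1+1/\eps)(\eps+K_2)M/\kappa(D)+C$, where $C$ depends neither on $f$ nor on $M$. The infimum of $(1+1/\eps)(\eps+K_2)$ over $\eps>0$ is $(1+\sqrt{K_2})^2$.\qed
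\end{proof}

\begin{corollary}\label{cor:threshold}
Every game on a wide network has $\PoA\le U$. If $\rho<1$, then
\[
\PoA\le2+\frac{2\ln(2+2U)}{1-\rho}
\qquad\text{and}\qquad
\PoA_\infty\le\frac{\big(1+\sqrt{\rho\ln(1+U)}\big)^2}{1-\rho}.
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:zero}, \eqref{eq:kappa} and~\eqref{eq:quickest} give $\eq\le\pi_t+UT^*$. Now let $\rho<1$. By~\eqref{eq:kappa}, both $N(D)/\kappa(D)$ and $\nu(E)/\kappa(D)$ are at most $U$. Apply the first part of Theorem~\ref{thm:horizon} with $D=\min\{H,T^*\}$. If $D=T^*$, then $M/\kappa(D)=T^*$. If $D=H$, then $M/\kappa(D)\le T^*/(1-\rho)$. This proves the bound on the PoA. For the last bound use $\opt\ge M/\kappa$ and the second part of the theorem with $D=H$, or with $D\to\infty$ if $H=\infty$.\qed
\end{proof}

By Proposition~\ref{prop:braess}, the first bound is tight up to a constant at $\rho=1$, and the factor $1/(1-\rho)$ in the last bound is needed for $\rho=1/k$. Some assumption on the inflow capacities is needed as well. If the bypass of $B_{1,\eps}$ is given inflow capacity $\eps$ and infinite storage, then $\rho=0$. The bypass now blocks $o$ from the start, and $\PoA_\infty\ge1/\eps$ still holds.

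\subsection{Price of Anarchy with Regulation}\label{subsec:regulated}

We now allow arbitrary inflow capacities. Define
\[
R(\rho):=\min_{n\ge1}\frac{\rho+n}{h_n}.
\]
This function is non-decreasing. The choice $n=1$ gives $R(\rho)\le1+\rho$, and $n=\lceil\rho/\ln\rho\rceil$ gives $R(\rho)\le(1+o(1))\rho/\ln\rho$ as $\rho\to\infty$.

\paragraph{Balancing a static flow.}
By Lemma~\ref{lem:zero}, it suffices to slow down edges until all routes are equally long. An edge that is slowed down holds more flow, however, so a large additional transit time forces a small rate. The following lemma shows that the harmonic loss in the ladder is asymptotically the worst that can happen in any graph.

\begin{lemma}\label{lem:balance}
Let $y\neq0$ be an acyclic static $s$-$t$ flow, let $L_y$ be the largest detour of an $s$-$t$ path in its support, and let $H\in(0,\infty]$. In polynomial time one can compute an $s$-$t$ flow $g\le y$ and numbers $\omega_e\ge0$ on the support of $g$ such that
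\begin{itemize}
\item[(i)] all $s$-$t$ paths in the support of $g$ have the same length with respect to $\htau+\omega$, and this length is at most $L_y$,
\item[(ii)] $g_e\omega_e\le Hy_e$ on the support of $g$, and
\item[(iii)] $|g|\ge|y|/R(L_y/H)$.
\end{itemize}
\end{lemma}

The algorithm starts from longest-path potentials and computes a maximum flow subject to (ii). If this flow is too small, then some cut contains little flow on edges with small $\omega_e$. We discard that flow and move the two sides of the cut closer together. The discarded flow is charged to the distance gained, in a way similar to region growing~\cite{leighton99}.

\paragraph{The sharp bound.}
Applying the lemma to the quickest flow gives our main result.

\begin{theorem}\label{thm:regulation}
For every temporal routing game $\Gamma$ and every rational $\eps>0$ one can compute in polynomial time a regulation $\tilde\Gamma$ with
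\[
\eq(\tilde\Gamma)\le\big(1+(1+\eps)R(\rho)\big)\,\opt(\Gamma).
\]
Consequently, the supremum of $\sPoA$ over all games with storage ratio at most $\rho$ is $(1+o(1))\,\rho/\ln\rho$ as $\rho\to\infty$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:balance} to $y^*$ and delete everything outside the support of $g$. On the remaining edges set
\[
\tilde\tau_e:=\tau_e+\omega_e,\qquad\tilde\nu_e^-:=\frac{g_e}{1+\eps},\qquad\tilde\nu_e^+:=\frac{g_e}{1+\eps/2},
\]
except that edges leaving $s$ keep their inflow capacity. By (ii) we have $g_e\tilde\tau_e\le\nu_e(\tau_e+H)\le\sigma_e$. Hence $\tilde\nu_e^+\tilde\tau_e<\sigma_e$, and $\tilde\Gamma$ is a regulation. It satisfies $\tilde\nu_e^-<\tilde\nu_e^+$ on all edges.

By (i), all $s$-$t$ paths of $\tilde\Gamma$ have the same transit time, which is at most $\pi_t+L^*$. Every edge of $\tilde\Gamma$ lies on such a path and therefore has detour zero. Thus $\tilde\kappa_0\ge|g|/(1+\eps)$. Lemma~\ref{lem:zero}, (iii) and~\eqref{eq:quickest} now give
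\[
\eq(\tilde\Gamma)\le\pi_t+L^*+(1+\eps)R(\rho)\frac{M}{|y^*|}\le\opt+(1+\eps)R(\rho)\,T^*.
\]
The matching lower bound is Theorem~\ref{thm:ladder} with $k=\lfloor\rho\rfloor+1$.\qed
\end{proof}

One may also run Lemma~\ref{lem:balance} with $H':=\min_e\sigma_e/\nu_e$ in place of $H$. Then $g_e\tilde\tau_e\le2\sigma_e$, and the same proof with $g/2$ gives $\sPoA\le1+2R(L/H')$. Since $H'>\min_e\tau_e$, this bounds $\sPoA$ in terms of the transit times alone whenever they are all positive.

\paragraph{Regulation without speed limits.}
The strategy of~\cite{bhaskar15} leaves the transit times unchanged. In wide networks this restriction costs at most a logarithmic factor in the worst case, because narrowing an edge increases the waiting time that it can store.

\begin{corollary}\label{cor:narrowing}
Let $\Gamma$ be a game on a wide network and let $b:=\max\{1,2\rho\}$. Keep only the support of $y^*$, and lower the outflow capacities to $y^*_e/b$ and the inflow rate to $|y^*|/b$. The resulting regulation satisfies $\eq(\tilde\Gamma)\le14\,b\,\opt(\Gamma)$.
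\end{corollary}

\begin{proof}
The network $\tilde\Gamma$ is wide and has $\tilde H\ge bH$. Its $s$-$t$ paths have transit times in $[\pi_t,\pi_t+L^*]$, so $\tilde\pi_t\le\opt$ and $\tilde L\le L^*$. Let $D:=\min\{bH,2T^*\}$. Then $D\ge2L^*$ by~\eqref{eq:quickest}. The outflow capacities of $\tilde\Gamma$ form a flow of value $\tilde r_0$ whose total detour is at most $\tilde r_0D/2$. Hence $\tilde\kappa(D)\ge\tilde r_0/2$ and $\tilde N(D)\le3\tilde r_0/2$. Theorem~\ref{thm:horizon} yields
\[
\eq(\tilde\Gamma)\le\opt+4T^*+4\ln8\cdot\frac{bM}{|y^*|}\le(5+9b)\,\opt\le14\,b\,\opt.
\]
\qed
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The cost of spillback can be bounded without knowing the equilibria, by comparing detours with the waiting time that roads can store. If detours are long in this sense, the worst-case loss under the best regulation is asymptotically $\rho/\ln\rho$, and a highway with short exits attains it. If detours are short and the network is wide, every equilibrium is within a logarithmic factor of the optimum without any regulation.

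Several questions remain. Is the dependence on $U$ in Corollary~\ref{cor:threshold} necessary for $\rho<1$? Without speed limits, the worst case for wide networks lies between $(1-o(1))\rho/\ln\rho$ and $O(\rho)$. Which bound is right, and what holds if inflow capacities may bind? Finally, $H$ is determined by a single edge. A version of Theorem~\ref{thm:horizon} that weighs edges individually could tell an administration where additional storage is most useful.

\appendix

\section{Proofs of Section~\ref{sec:lower}}

\begin{proofof}{Proposition~\ref{prop:braess}}
Put $\mu:=1/(k-1+\eps)$ and $\lambda:=1+\mu=r_0\mu$. We construct a Nash flow with $\ell_t(\theta)=\lambda\theta$. As long as $\mu\theta\le k$, the other labels are
\[
\ell_o=\theta,\quad\ell_{u_i}=\theta+\min\{\mu\theta,i-1\},\quad\ell_{v_i}=\theta+\min\{\mu\theta,i\}\ \ (i<k),\quad\ell_{v_k}=\ell_{u_k}+1.
\]
There is one phase $j<\mu\theta<j+1$ for each $j=0,\dots,k-1$. In this phase all spillback factors are $1$, the edge $so$ carries $r_0$, and the bypass carries $\eps\lambda$. The edge $ou_1$ carries $j\mu\le1$, and $u_kv_k$ and $v_kt$ carry nothing. For $1\le i<k$ the remaining values of $x'$ are as follows.
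\[
\begin{array}{c|cccc}
&\ ou_{i+1}\ &\ u_{i+1}v_i\ &\ u_iv_i\ &\ v_it\ \\\hline
i\le j&1&1-(j-i)\mu&(j+1-i)\mu&\lambda\\
i>j&\lambda&\lambda&0&\lambda
\end{array}
\]
This is a flow of value $r_0$. The queued edges are the bypass, the edges $ou_{i+1}$, and the edges $v_it$ with $i\le j$. Each of them carries its capacity times the derivative of the label at its head. The edges $v_kt$ and $u_iv_i$ with $j<i<k$ are inactive. Every other edge has equal label derivatives at both ends and carries at most its capacity times this derivative. Hence~\eqref{eq:thin} holds with the required equalities. The load of the bypass at time $\theta$ is $\eps\mu\theta$, so it becomes full exactly when $\mu\theta=k$.

From then on let all labels other than $\ell_s$ have slope $\lambda$, and let $c_o=1/\lambda$. Send $\lambda$ along each path $o,u_{i+1},v_i,t$ and $\eps\lambda$ along the bypass. The bypass has inflow bound $\eps$, so the first inequality in~\eqref{eq:thin} is tight for it. The second holds with equality on every edge. All differences between labels other than $\ell_s$ stay constant, so this phase never ends.

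By (F3) we have a Nash flow, and it satisfies $T_f=M/(k-1+\eps)$. Using the bypass and all $k$ disjoint paths gives $\opt\le1+M/(k+\eps)$. For $k=1$ we have $U=(5+3\eps)/\eps\le8/\eps$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:ladder}}
Fix a regulation and a Nash flow in it, and let $T:=T_f$. Below, $i$ and $j$ range over the exits that have not been deleted, and $x_i:=x_{e_i}$. The only path to $v_j$ is the highway, so $\ell_{v_i}\ge i$ and $\ell_{v_j}-j\ge\ell_{v_i}-i$ for $j\ge i$.

\emph{A common clock for the exits.} Define
\[
\gamma(\theta):=\max_j\big(\min\{\ell_{v_j}(\theta),\ell_t(\theta)\}-j\big).
\]
This function is continuous and non-decreasing, and $0\le\gamma\le\ell_t$. We claim that
\begin{equation}\label{eq:clock}
\ell_{v_i}\le\ell_t\quad\Longrightarrow\quad\ell_{v_i}\le\gamma+i\le\ell_t.
\end{equation}
The first inequality follows from the term $j=i$. For the second, the terms with $j\le i$ are at most $\ell_{v_i}-i$ and those with $j>i$ are at most $\ell_t-i$. The premise of~\eqref{eq:clock} holds for almost all $\theta$ with $x'_i(\theta)>0$.

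Next we show that
\begin{equation}\label{eq:batch}
\theta_0\le\theta_1\ \text{ and }\ \gamma(\theta_1)+i\le\ell_t(\theta_0)\quad\Longrightarrow\quad x_i(\theta_1)-x_i(\theta_0)\le1.
\end{equation}
Let $\theta^*$ be the last particle in $[\theta_0,\theta_1]$ with $\ell_{v_i}\le\ell_t$. If there is none, the difference is zero. Otherwise $x_i(\theta_1)=x_i(\theta^*)$, and $\ell_{v_i}(\theta^*)\le\ell_t(\theta_0)$ by~\eqref{eq:clock}. By (F1) the difference is at most $F_{e_i}^+(\ell_t(\theta_0))-F_{e_i}^-(\ell_t(\theta_0))$. This is a load of $e_i$, so it is at most $1$.

We now reparametrize the particles in $[0,M/r_0]$ by $\xi:=(\ell_t+\gamma)/2$, which ranges over a subinterval of $[0,T]$. The increments of $x_i$ are at most those of $\ell_t$, because the outflow rate of an exit is at most $1$. Hence $\ell_t$, $\gamma$ and $x_i$ are well-defined, non-decreasing and $2$-Lipschitz functions of $\xi$. Put $P:=\ell_t-\gamma$ and $d_i:=P-i$. Then $|P'|\le2$.

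\emph{Cutting the flow into steps.} For each exit $i$ we define disjoint intervals, called \emph{steps}, from left to right. A step $J=[\xi_0,\xi_1)$ begins at the first point $\xi_0$, not before the end of the previous step, with $d_i(\xi_0)\ge2$. It ends at the first point $\xi_1$ with $\gamma(\xi_1)+i=\ell_t(\xi_0)$. If there is no such point, we call the rest of the range the \emph{remainder} of $i$.

By~\eqref{eq:batch}, each step and each remainder carries at most one unit of flow on its exit. All other flow on exit $i$ passes while $0\le d_i<2$. At any point at most two exits satisfy this, so such flow amounts to at most $2T$ in total. If $n$ is the total number of steps, then
\begin{equation}\label{eq:volume}
M\le n+k+2T.
\end{equation}

Over a step $J=[\xi_0,\xi_1)$ of exit $i$, the function $\gamma$ increases by $d_i(\xi_0)$ and $\ell_t$ increases by $d_i(\xi_1)$. By monotonicity,
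\begin{equation}\label{eq:step}
|J|=\tfrac12\big(d_i(\xi_0)+d_i(\xi_1)\big)\ge1\qquad\text{and}\qquad0\le d_i\le2|J|\ \text{ on }J.
\end{equation}
So for $\lambda\ge1$, each point lies in at most $2\lambda+1\le3\lambda$ steps of length at most $\lambda$. Using $|J|^{-2}=\int_{|J|}^\infty2\lambda^{-3}\diff\lambda$ we deduce
\begin{equation}\label{eq:short}
\sum_J\frac1{|J|}=\int\sum_{J\ni\xi}\frac1{|J|^2}\diff\xi\le T\int_1^\infty\frac{6}{\lambda^2}\diff\lambda=6T.
\end{equation}

\emph{Counting the steps.} Let $m_J$ be the midpoint of $J$. Put $\psi_J(\xi):=(m_J-\xi)/|J|^2$ on $J$ and $\psi_J:=0$ elsewhere, and let $\beta_J:=\int\psi_JP'$. By integration by parts and~\eqref{eq:step}, the mean of $d_i$ on $J$ is $|J|(1+\beta_J)$. Jensen's inequality gives
\[
\int_J\frac{\diff\xi}{1+d_i}\ge\frac1{1+\beta_J+1/|J|}\ge1-\beta_J-\frac1{|J|}.
\]
At each point, the sum of $1/(1+d_i)$ over all exits with $d_i\ge0$ is at most $h_k$. Summing over the steps and using~\eqref{eq:short} and the Cauchy--Schwarz inequality, we get
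\begin{equation}\label{eq:count}
n\le(h_k+6)T+\sum_J\beta_J\le(h_k+6)T+2\sqrt T\,\Big\|\sum_J\psi_J\Big\|_2.
\end{equation}

To bound the norm, fix a step $I$ and consider the steps $J$ with $|J|\le|I|$ that overlap it. If $J\not\subseteq I$, then $J$ contains an endpoint of $I$. There are at most $6|I|$ such steps, and each has $|\langle\psi_J,\psi_I\rangle|\le\|\psi_J\|_1\|\psi_I\|_\infty=1/(8|I|)$. If $J\subseteq I$, then $\langle\psi_J,\psi_I\rangle=|J|/(12|I|^2)$, and the lengths of these steps add up to at most $3|I|^2$. The two kinds together contribute at most $\frac34+\frac14=1$. Hence $\|\sum_J\psi_J\|_2^2\le2n$.

Now~\eqref{eq:count} reads $n\le(h_k+6)T+\sqrt{8nT}$, that is, $\sqrt{n/T}\le\sqrt2+\sqrt{h_k+8}$. With~\eqref{eq:volume} we obtain $M\le k+C_kT$.

Finally, sending flow at rate $1$ through every exit of $\Gamma_k$ gives $\opt\le k-1+M/k$. For $M=k^3$ the ratio $T_f/\opt$ is therefore at least $(k^3-k)/((k^2+k)C_k)=(k-1)/C_k$.
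\end{proofof}

\section{Proofs of Section~\ref{sec:upper}}

We repeatedly use that a Lipschitz function has derivative zero almost everywhere on each of its level sets.

\begin{proofof}{Lemma~\ref{lem:basic}}
(a) This follows from $x'_e=f_e^+(\ell_u)\ell'_u=f_e^-(\ell_v)\ell'_v$ and the fact that $x'$ uses only active edges.

(b) Let $\ell_v>\ell_u+\tau_e$. Since $F_e^-(\ell_v)=F_e^+(\ell_u)$, the definition of $q_e$ gives $q_e(\ell_u)\le\ell_v-\ell_u-\tau_e$. The definition of $\ell_v$ gives the reverse inequality. So $e$ is active with positive waiting time. If $x'_e>0$, the claim is the equality case of~\eqref{eq:thin}. If $x'_e=0$, then~\eqref{eq:thin} gives $\ell'_v=0$.

(c) By (F2) some edge $e=vw$ has $x'_e=b_e^+\ell'_v>0$. If $e$ is not full at time $\ell_v$, then $b_e^+=\nu_e^+$. Otherwise
\[
\sigma_e=F_e^+(\ell_v)-F_e^-(\ell_v)=F_e^-(\ell_w)-F_e^-(\ell_v)\le\nu_e^-(\ell_w-\ell_v).
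\]

(d) We have $a_s\ge0$ and proceed by induction along a shortest-path tree. Let $e=uv$ be a tree edge, so $\htau_e=0$, and suppose that $a_u\ge0$ at all times. Whenever $a_v<0$, the edge $e$ is queued. It also has $x'_e=0$, since otherwise (a), applied along a flow-carrying path from $v$ to $t$, would give $a_v\ge a_t=0$. By (b) we get $\ell'_v=0$. Thus $a'_v\ge0$ almost everywhere on $\{a_v<0\}$. As $a_v(0)=0$, this set is empty.

(e) In a wide network $\nu=\nu^-$. By (b) we only need to exclude that $c_v<1$ and $\ell'_v>0$. In that case take $e'=vw$ from (c). Flow conservation and (a) give $x'_{e'}\le\ell'_v\sum_{e''\in\delta^-(v)}\nu_{e''}^-<\nu_{e'}^+\ell'_v$. So the second alternative of (c) holds, and
\[
a_v\ge a_v-a_w\ge\ell_w-\ell_v-\tau_{e'}\ge H,
\]
a contradiction.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:zero}}
It suffices to show $\ell'_t\le r_0/\kappa_0$ almost everywhere. Let $Z:=\{v:a_v=0\}$, which contains $t$. For almost all $\theta$, every $v\in Z$ has $\ell'_v=\ell'_t$, and this number is positive by Lemma~\ref{lem:basic}(a). If $s\in Z$, then $\ell'_t=1\le r_0/\kappa_0$. So let $s\notin Z$.

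By Lemma~\ref{lem:basic}(a) and (d), an edge $e=vw$ with $v\in Z$ and $x'_e>0$ has $w\in Z$ and $\ell_w-\ell_v=\tau_e$. In particular, no flow leaves $Z$. Such an edge satisfies neither alternative of Lemma~\ref{lem:basic}(c), because $\tau_e<\sigma_e/\nu_e^-$ and $x'_e\le\nu_e^-\ell'_w<\nu_e^+\ell'_v$. Hence $c_v=1$ on $Z$.

Every edge with $\htau_e=0$ that enters $Z$ is queued and therefore carries $\nu_e\ell'_t$. These edges have total capacity at least $\kappa_0$. Thus $r_0\ge\kappa_0\ell'_t$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:potential}}
For $a\ge0$ let $W(a):=\max\{0,1-a/D\}$. For $e=uv$ put $\Psi_e:=\nu_e\int_{a_v+\htau_e}^{a_u}W$ if $e$ is queued, and $\Psi_e:=0$ otherwise. Define
\[
\Psi:=\sum_{e\in E}\Psi_e+\Psi_{e_0},\qquad\Psi_{e_0}:=\int_{a_s}^\infty\min\{r_0W(a),\kappa(D)\}\diff a.
\]
This function is Lipschitz and has the claimed bounds, since all lags vanish at $\theta=0$. We treat $e_0$ as an auxiliary edge with head $s$ and $\nu_{e_0}=x'_{e_0}=r_0$, and let $E_0:=E\cup\{e_0\}$.

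\emph{Weights.} For $e=uv\in E$ let $\alpha_e:=\max\{0,W(a_v+\htau_e)-W(a_u)\}$. Let $\beta_e:=W(a_v)-W(a_v+\htau_e)$ if $x'_e>0$, and $\beta_e:=0$ otherwise. Further, let $\alpha_{e_0}:=\min\{W(a_s),\kappa(D)/r_0\}$ and $\beta_{e_0}:=W(a_s)-\alpha_{e_0}$. By Lemma~\ref{lem:basic}(a), an edge of $E$ with $x'_e>0$ has $\alpha_e+\beta_e=W(a_v)-W(a_u)$. Since $W(a_t)=1$, flow conservation gives
\begin{equation}\label{eq:mass}
\sum_{e\in E_0}x'_e(\alpha_e+\beta_e)=r_0.
\end{equation}
We put
\[
Q:=\sum_{e\in E_0}\nu_e\alpha_e,\qquad B:=\sum_{e\in E_0}\nu_e\beta_e,\qquad X:=\frac1{r_0}\sum_{e\in E_0}x'_e\beta_e.
\]
Every edge $e=uv\in E$ satisfies $\alpha_e\ge W(a_v)-W(a_u)-\htau_e/D$. For a maximizer $y$ in the definition of $\kappa(D)$ this implies
\[
\sum_{e\in E}\nu_e\alpha_e\ge\sum_{e\in E}y_e\alpha_e\ge|y|(1-W(a_s))-\frac1D\sum_{e\in E}\htau_ey_e\ge\kappa(D)-r_0W(a_s).
\]
The left side is also non-negative. Adding $r_0\alpha_{e_0}$ therefore gives $Q\ge\kappa(D)$.

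\emph{The derivative of one edge.} We claim that for $e=uv\in E$, almost everywhere,
\begin{equation}\label{eq:edge}
\Psi'_e\le-\nu_e\alpha_e\ell'_t+x'_e\alpha_e+x'_eW(a_u)\ln\frac{\ell'_v}{\ell'_u},
\end{equation}
where the last term is read as $0$ if $x'_e=0$.

If $e$ is not queued, then $\Psi'_e=0$ and $\alpha_e=0$. If in addition $x'_e>0$, then $\ell_v-\ell_u=\tau_e$ and so $\ell'_u=\ell'_v$. Both sides of~\eqref{eq:edge} are zero.

If $e$ is queued, then $a'_v=\ell'_t-\ell'_v$ and $a'_u=\ell'_t-\ell'_u$ give
\[
\Psi'_e=-\nu_e\alpha_e(\ell'_t-\ell'_v)+\nu_eW(a_u)(\ell'_v-\ell'_u).
\]
For $a_v\ge D$ all terms vanish. For $a_v<D$, Lemma~\ref{lem:basic}(e) gives $x'_e=\nu_e\ell'_v$. If $x'_e=0$, then $\ell'_v=0$ and the last term is non-positive. Otherwise $\nu_e(\ell'_v-\ell'_u)=x'_e(1-\ell'_u/\ell'_v)\le x'_e\ln(\ell'_v/\ell'_u)$. This proves~\eqref{eq:edge}.

For the auxiliary edge we have $\Psi'_{e_0}=-\nu_{e_0}\alpha_{e_0}\ell'_t+x'_{e_0}\alpha_{e_0}$.

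\emph{Summation.} From now on, sums run only over edges with $x'_e>0$, while $Q$ keeps its meaning. For the endpoints of these edges put $\chi_v:=\ln(\ell'_t/\ell'_v)$, so $\chi_t=0$. Flow conservation gives
\[
\sum_{e=uv\in E}x'_e\big(W(a_u)\chi_u-W(a_v)\chi_v\big)=r_0W(a_s)\chi_s.
\]
Rearranging, and writing $v$ for the head of $e$, we obtain
\[
\sum_{e=uv\in E}x'_eW(a_u)\ln\frac{\ell'_v}{\ell'_u}=\sum_{e\in E_0}x'_e(\alpha_e+\beta_e)\chi_v.
\]
Let $\zeta_e:=\nu_e\ell'_t/x'_e$ and $z:=Q\ell'_t/r_0>0$. By Lemma~\ref{lem:basic}(a) and $\ell'_s=1$ we have $\chi_v\le\ln\zeta_e$. Adding up the bounds on all $\Psi'_e$ therefore yields
\begin{equation}\label{eq:sum}
\frac{\Psi'}{r_0}\le-z+\sum_{e\in E_0}\frac{x'_e\alpha_e}{r_0}(1+\ln\zeta_e)+\sum_{e\in E_0}\frac{x'_e\beta_e}{r_0}\ln\zeta_e.
\end{equation}
By~\eqref{eq:mass}, the coefficients in the two sums add up to $1-X$ and $X$. In the first sum we use $1+\ln\zeta_e\le\ln z+\zeta_e/z$ and $\sum_ex'_e\alpha_e\zeta_e/r_0\le z$. It is thus at most $(1-X)\ln z+1$. In the second sum we have $\sum_ex'_e\beta_e\zeta_e/r_0=zB/Q$. By Jensen's inequality it is at most $X\ln(zB/(QX))$, which we read as $0$ if $X=0$. With $Q\ge\kappa(D)$, inequality~\eqref{eq:sum} becomes
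\begin{equation}\label{eq:dissipation}
z-1-\ln z+\frac{\Psi'}{r_0}\le X\ln\Big(1+\frac{B}{\kappa(D)X}\Big).
\end{equation}

\emph{Conclusion.} The inequality $\ln\frac z{1+\eps}\le\frac z{1+\eps}-1$ gives
\[
z-1-\ln z\ge\frac{\eps}{1+\eps}\,z-\ln(1+\eps)\ge\frac{\eps}{1+\eps}\,\frac{\kappa(D)\ell'_t}{r_0}-\ln(1+\eps).
\]
The right side of~\eqref{eq:dissipation} is non-decreasing in $X$ and in $B$. We always have $X\le1$. Since $\beta_e\le\min\{1,\htau_e/D\}$ on $E$ and $\beta_{e_0}\le1$, we also have $B\le N(D)$. So the right side is at most $K_1$.

If $a_s\ge D$, then $\beta_{e_0}=0$. Let $\eta:=\min\{1,L/D\}$. The acyclic flow $x'$ decomposes into simple $s$-$t$ paths, each of detour at most $L$. Hence $X\le\eta$ and $B\le\eta\,\nu(E)$, and the right side is at most $K_2$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:balance}}
Let $m:=|E|$ and $\lambda:=L_y/H$, and fix a decomposition of $y$ into at most $m$ paths. Since $h_n\le2\sqrt n$, we have $R(\lambda)\ge\sqrt\lambda$. If $\lambda\ge m^2$, we can therefore take the path of largest value as $g$ and set $\omega=0$.

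Let $\lambda<m^2$. Choose $n$ attaining $R(\lambda)$ and put $\mu:=|y|/(\lambda+n)$. From $\sqrt n/2\le R(\lambda)\le1+\lambda$ we see that $n$ is polynomially bounded. We maintain a non-zero flow $\bar y$, consisting of some of the paths of the decomposition, and potentials $\varphi_v$ with $\varphi_s=0$. They satisfy
\begin{equation}\label{eq:invariant}
\omega_e:=\varphi_v-\varphi_u-\htau_e\ge0\ \text{ whenever }e=uv,\ \bar y_e>0,\qquad|\bar y|\ge\mu\Big(n+\frac{\varphi_t}H\Big).
\end{equation}
Initially $\bar y=y$, and $\varphi_v$ is the length of a longest $s$-$v$ path in the support of $y$ with respect to $\htau$. Then $\varphi_t=L_y$ and~\eqref{eq:invariant} holds. As long as $\bar y\ne0$, the first condition implies $\varphi_t\ge0$, and the second then gives $|\bar y|\ge\mu n$.

In each round we compute a maximum flow $g$ on the support of $\bar y$ for the capacities $\bar y_e\min\{1,H/\omega_e\}$, where the minimum is $1$ if $\omega_e=0$. If $|g|\ge\mu h_n=|y|/R(\lambda)$, we stop. Then (ii) and (iii) hold. So does (i), because every $s$-$t$ path in the support has length $\varphi_t\le L_y$ with respect to $\htau+\omega$. For $H=\infty$ we stop in the first round.

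Otherwise let $S\ni s$ be a minimum cut. Let $Y_j$ be the sum of $\bar y_e$ over the edges that leave $S$ and have $\omega_e<jH$, so $Y_0=0$. An edge with $\omega_e<jH$ has capacity at least $\bar y_e/j$. Hence
\[
\mu h_n>|g|\ge\sum_{j=1}^n\frac{Y_j-Y_{j-1}}j=\frac{Y_n}n+\sum_{j=1}^{n-1}\frac{Y_j}{j(j+1)}.
\]
If $Y_j\ge\mu j$ held for all $j\le n$, the right side would be at least $\mu h_n$. So $Y_j<\mu j$ for some $j\in\{1,\dots,n\}$. Remove from $\bar y$ all paths through the edges counted in $Y_j$, and decrease $\varphi_v$ by $jH$ for all $v\notin S$.

The value of $\bar y$ drops by less than $\mu j\le\mu n$, so it stays positive. As $\varphi_t$ drops by $jH$, the second condition in~\eqref{eq:invariant} is preserved. The first is preserved because $\omega_e$ decreases only on edges leaving $S$, and those that remain had $\omega_e\ge jH$. Each round lowers $\varphi_t$ by at least $H$, and $\varphi_t$ stays non-negative. The algorithm therefore stops after at most $\lambda+1\le m^2+1$ rounds.
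\end{proofof}

\end{document}
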